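# Lower Bounds for Forgetting in Disjunctive Logic Programs while Preserving Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether forgetting in disjunctive logic programs, as defined by Delgrande and Wang, can preserve short proofs of the consequences that it retains. We give normal programs of size $O(n)$ in which every SE consequence has a proof of length $O(n)$, and in which forgetting one atom amounts to deleting two rules. Yet every disjunctive program over the remaining atoms that expresses the result either has $2^{\Omega(n)}$ rules or has a consequence that needs proofs of length $2^{\Omega(n)}$. This holds both for Wong's calculus and for resolution, and it is optimal up to the constant in the exponent. More generally, for each fixed $k$, there are programs for which the same loss results from forgetting $k$ atoms, even if $k-1$ auxiliary atoms may be used in their place. Unless NP = coNP, the loss is superpolynomial in every sound proof system whose proofs can be checked in polynomial time. In contrast, forgetting one atom has only polynomial cost for resolution in propositional logic, or if the result may contain double negation.

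## 1 Introduction

To *forget* a set of atoms is to remove them from the language of a knowledge base while keeping what it says about the other atoms (Boole 1854; Lin and Reiter 1994). One reason for doing so is query answering. If the queries never mention certain atoms, it seems that they should be no harder to answer once those atoms are gone. In propositional logic this is nearly true of a single atom: both the number of clauses and the length of resolution proofs grow at most polynomially.

Many notions of forgetting have been proposed for answer set programming (ASP); see (Eiter and Wang 2008; Wang et al. 2014) and the survey (Gonçalves, Knorr, and Leite 2023). We consider that of Delgrande and Wang (2014; 2015), developed further in (Delgrande 2017). There, the result of forgetting is the set of disjunctive rules that avoid the forgotten atoms and are derivable in the calculus of Wong (2008). The result is thus again a disjunctive program, and it respects strong equivalence. Delgrande and Wang give query answering as a motivation, and argue for a finite characterisation of the result by rearranging derivations. It is natural to ask whether their approach can be improved so that short derivations remain short.

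Large results are a familiar obstacle to forgetting (Liberatore 2020). We are concerned instead with programs for which the result is small. The closest earlier work is of two kinds. Järvisalo and Oikarinen (2008) show that deleting redundant rules can make ASP tableau proofs exponentially longer. Their bound concerns one particular simplified program, from which an unbounded number of atoms has been removed. Bounds that cover all equivalent formulas are known in knowledge compilation, for restricted forms of inference (Gwynne and Kullmann 2013). In particular, Kučera and Savický (2020, Theorem 3.4) give formulas of size $O(n)$ for which unit propagation can be made refutation complete in linear size with $O(n)$ auxiliary variables, but only in exponential size without them. Like them, we use $n$ pairs of atoms to obtain $2^n$ queries that cannot be helped all at once.

We show that in logic programs a single atom can make an exponential difference. The bound applies to unrestricted resolution as well as to Wong's calculus, and to every disjunctive program of subexponential size that expresses the result over the remaining atoms. Hence no better algorithm for computing such a result can avoid it.

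We then determine how many auxiliary atoms are needed to restore short proofs. For any fixed number $m$ of copies of our example, the answer is exactly $\lceil\log_2(m+1)\rceil$. So each additional auxiliary atom can give an exponential speed-up. Last, we extend the lower bound, in superpolynomial form, to arbitrary proof systems under the assumption NP ≠ coNP.

## 2 Answer Set Programming

Let $\mathcal A$ be a finite alphabet of atoms. A *rule* has the form
$$A\leftarrow B,{\sim}C,$$
where $A,B,C\subseteq\mathcal A$ are not all empty. The *head* $A$ is read disjunctively, and $C$ is the *negative body*. A (*disjunctive*) *program* is a set of rules. It is *normal* if every head has at most one atom. We write $|P|$ for the number of rules of $P$. The *size* of a program or clause set is its number of atom occurrences.

### 2.1 SE Models

An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$ (Turner 2003). We use the usual translation into propositional logic (Lin 2002). Each atom $x$ has two variables, $x$ and $x'$, which are true in $(X,Y)$ when $x\in X$ and $x\in Y$ respectively. A clause is a set of literals. The rule $r=A\leftarrow B,{\sim}C$ has the two clauses
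$$\mathit{here}(r)=A\cup\neg B\cup C',\qquad \mathit{there}(r)=A'\cup\neg B'\cup C'.$$
Let $cl(P)$ consist of these clauses for $r\in P$, together with $\{\neg x,x'\}$ for every atom $x$. The *SE models* of $P$ are the models of $cl(P)$.

Two programs are *strongly equivalent*, $P\equiv_s Q$, if they have the same SE models. A rule $r$ is an *SE consequence* of $P$, written $P\models_s r$, if both of its clauses hold in all SE models of $P$. If $(X,Y)$ is an SE model, so is $(Y,Y)$. Consequently $P\models_s r$ iff $cl(P)\models\mathit{here}(r)$.

### 2.2 SE Consequence

Wong's calculus consists of the following axioms and inference rules.

- **Taut.** $x\leftarrow x$.
- **Contra.** $\leftarrow x,{\sim}x$.
- **Nonmin.** From a rule, infer any rule obtained by enlarging its head and body.
- **WGPPE.** From $A_1\leftarrow B_1,x,{\sim}C_1$ and $A_2;x\leftarrow B_2,{\sim}C_2$, infer $A_1;A_2\leftarrow B_1,B_2,{\sim}C_1,{\sim}C_2$.
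- **S-HYP.** From $A_i\leftarrow B_i,{\sim}x_i,{\sim}C_i$ for $1\le i\le s$, and $A\leftarrow x_1,\dots,x_s,{\sim}C$ with the $x_i$ distinct, infer
$$A_1;\dots;A_s\leftarrow B_1,\dots,B_s,{\sim}C_1,\dots,{\sim}C_s,{\sim}A,{\sim}C.$$

A *derivation* from $P$ is a sequence of rules over the alphabet of $P$, each of which is in $P$, is an axiom, or is inferred from earlier ones. Its *length* is its number of lines.

**Theorem 1 (Wong 2008).** *A rule $r$ has a derivation from $P$ iff $P\models_s r$.*

### 2.3 Resolution

A *resolution proof* from a clause set $\Gamma$ is a sequence of clauses. Each line is a tautology, includes a clause of $\Gamma$ or an earlier line, or equals $D_1\cup D_2$ for earlier lines $D_1\cup\{x\}$ and $D_2\cup\{\neg x\}$. A *refutation* is a proof of the empty clause, and $R(\Gamma)$ is the least length of a refutation. As is well known, admitting tautologies and weakening does not reduce $R(\Gamma)$. We use two further standard facts.

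- **(R1)** Substituting constants or literals for variables, and dropping satisfied clauses and false literals, takes a proof from $\Gamma$ to a proof from the image of $\Gamma$.
- **(R2)** Adding a clause $D$ to every line takes a proof from $\Gamma$ to a proof from $\{C\cup D\mid C\in\Gamma\}$.

A *resolution proof of a rule $r$ from $P$* is a proof of $\mathit{here}(r)$ from $cl(P)$.

Call a clause set $\varphi$ *monotone* if $\varphi=\varphi^+\cup\varphi^-$, where $\varphi^+$ consists of nonempty positive clauses and $\varphi^-$ of nonempty negative clauses. Any set of nonempty clauses can be made monotone with linear overhead: replace each $\neg x$ by a new variable $\bar x$ and add $\{\neg x,\neg\bar x\}$. This preserves satisfiability and unsatisfiability. By (R1), applied to $\bar x\mapsto\neg x$, it does not shorten refutations. So the following result may be assumed to give monotone sets.

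**Theorem 2 (Chvátal and Szemerédi 1988).** *There is $\delta>0$ such that, for all sufficiently large $n$, some unsatisfiable clause set $\varphi$ of size $O(n)$ has $R(\varphi)\ge2^{\delta n}$.*

For upper bounds we use *search trees*. Suppose that $\mathit{here}(r)$ is not a tautology. A search tree for $P$ and $r$ has at its root the least partial assignment that falsifies $\mathit{here}(r)$. Each inner node branches on an unassigned variable, and the assignment at each leaf falsifies a clause of $cl(P)$.

**Proposition 1.** *Let $P$ be a program over $\nu$ atoms.*

1. *If $r$ has a derivation from $P$ of length $L$, it has a resolution proof from $P$ of length at most $2\nu L$.*
2. *If $P$ is normal and there is a search tree for $P$ and $r$ with $L$ nodes, then $r$ has a derivation and a resolution proof from $P$, each of length at most $4L$.*

**Proof.** 1. We prove both clauses of every line. Rules of $P$, axioms and Nonmin take one line per clause, and WGPPE takes one resolution step per clause. For S-HYP, resolve the there-clause of the last premise on $x_1',\dots,x_s'$ with the here-clauses of the other premises. This gives the here-clause of the conclusion in $s\le\nu$ steps. Using their there-clauses instead gives its there-clause.

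2. For resolution, label each node with the negation of its assignment. For Wong's calculus, we adapt the standard simulation of tree resolution by positive resolution.

At a node $v$, let $A_v,B_v,C_v,T_v$ be the sets of atoms $x$ with $x=0$, $x=1$, $x'=0$ and $x'=1$ respectively. Let $r_v=A_v\leftarrow B_v,{\sim}C_v$. At the root, $r_v=r$ and $T_v=\emptyset$. Traverse the tree depth first, visiting the 0-child first, and derive $r_v$ on leaving $v$.

If $v$ branches on $x$, apply WGPPE to the rules of its children. If it branches on $x'$, then $r_v$ is the rule of its 1-child.

Now let $v$ be a leaf. If it falsifies $\{\neg x,x'\}$ or the here-clause of a rule, apply Nonmin to Contra or to that rule. Otherwise it falsifies the there-clause of some rule $A\leftarrow B,{\sim}C$ of $P$, so $A\cup C\subseteq C_v$ and $B\subseteq T_v$. Each $x\in B$ was assigned $x'=1$ by branching at some ancestor $w$. The rule $A_w\leftarrow B_w,{\sim}x,{\sim}C_w$ of the 0-child of $w$ has therefore been derived already. If $B\ne\emptyset$, S-HYP with these premises, followed by Nonmin, gives $r_v$. If $B=\emptyset$, move the head atom, if any, to the negative body by WGPPE with Contra, and then apply Nonmin. No node needs more than four lines. □

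## 3 The Lower Bound

### 3.1 Formal Preliminaries

**Definition 1 (Delgrande and Wang 2014).** For a program $P$ over $\mathcal A\cup V$, where $V\cap\mathcal A=\emptyset$, $\mathit{Forget}(P,V)$ is the set of rules over $\mathcal A$ that are derivable from $P$.

An algorithm need not return this set itself. The next definition covers any disjunctive program that it might return, possibly with atoms of its own.

**Definition 2.** Let $K$ be a program over $\mathcal A$ and let $U\cap\mathcal A=\emptyset$. A disjunctive program $Q$ over $\mathcal A\cup U$ *represents $K$ with auxiliary atoms $U$* if $Q$ and $K$ have the same SE consequences over $\mathcal A$.

For $U=\emptyset$ this is strong equivalence. Our main result is the following.

**Theorem 3.** *Fix $m\ge1$ and let $k=\lceil\log_2(m+1)\rceil$. There is $\varepsilon>0$ such that, for all sufficiently large $n$, there are a normal program $P$ of size $O(n)$ and a set $V$ of $k$ atoms with the following properties.*

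1. *$\mathit{Forget}(P,V)$ is strongly equivalent to the set $K$ of rules of $P$ that do not mention $V$. The program $K$ consists of $m$ disjoint copies of a program that depends only on $n$.*
2. *Every SE consequence of $P$ has a derivation and a resolution proof from $P$ of length $O(n)$.*
3. *Suppose that $Q$ represents $K$ with fewer than $k$ auxiliary atoms and that $|Q|\le2^{\varepsilon n}$. Then some rule of $\mathit{Forget}(P,V)$ has neither a derivation nor a resolution proof from $Q$ of length at most $2^{\varepsilon n}$.*

Here and below, constants may depend on $m$. The case $m=1$ is that of forgetting one atom, and $m=2^{k-1}$ gives any desired $k$.

The order of the exponent is optimal. The set $\mathit{Forget}(P,V)$ has only $2^{O(n)}$ rules. Moreover, each of them has a derivation and a resolution proof from $K$ of length $2^{O(n)}$, by Proposition 1 applied to a full search tree.

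We will need one fact about the SE models of a representation.

**Proposition 2.** *Let $Q$ represent $K$ with auxiliary atoms $U$. Let $(X,Y)$ be an SE model of $K$ such that no $(X,Z)$ with $Z\subsetneq Y$ is one. Then $(X\cup G,Y\cup H)$ is an SE model of $Q$ for some $G\subseteq H\subseteq U$.*

**Proof.** The pair $(X,Y)$ falsifies the here-clause of
$$(\mathcal A\setminus X)\leftarrow X,{\sim}(\mathcal A\setminus Y).$$
This rule is therefore not a consequence of $Q$, so some SE model of $Q$ falsifies its here-clause. The restriction of that model to $\mathcal A$ has the form $(X,Z)$ with $Z\subseteq Y$. It is an SE model of $K$, since $Q$ entails every rule of $K$. Hence $Z=Y$. □

The minimality condition cannot be dropped. Let $Q$ consist of $h\leftarrow{\sim}a$ and $\leftarrow u,a$. Both $(\emptyset,\emptyset)$ and $(\{h,u\},\{h,u\})$ expand to SE models of $Q$. Since here-clauses are positive in the primed variables, $(\emptyset,\{h,u\})$ satisfies $\mathit{Forget}(Q,\{a\})$. But it has no such expansion. For this reason we do not use the characterisation by restricted SE models stated in (Delgrande and Wang 2014, Proposition 2).

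### 3.2 Aside: Proofs after Forgetting in Propositional Logic

The following folklore argument shows why Theorem 3 has no propositional counterpart. Let $\Gamma^p$ consist of the clauses of $\Gamma$ that do not mention $p$, together with the resolvents on $p$ of its non-tautologous clauses. This is the usual result of forgetting $p$.

**Proposition 3.** *Let $\Gamma$ have $s$ clauses, and let $E$ be a clause not mentioning $p$. If $E$ has a resolution proof of length $L$ from $\Gamma$, it has one of length at most $(s+1)L$ from $\Gamma^p$.*

**Proof.** Let $\Gamma_0$ and $\Gamma_1$ result from setting $p$ to 0 and 1. By (R1), each has a proof of $E$ of length at most $L$. For $C\in\Gamma_0$ and $D\in\Gamma_1$, the clause $C\cup D$ includes a clause of $\Gamma^p$. So for each $D\in\Gamma_1$, (R2) turns the first proof into a proof of $E\cup D$ from $\Gamma^p$. Now add $E$ to every line of the second proof. □

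The same applies to programs if the result may use double negation. Apply Proposition 3 to $cl(P)$, first for $a$ and then for $a'$. The resulting set $\Delta$ has polynomially many clauses, and its models are the restrictions of the SE models of $P$. Each clause $A\cup\neg B\cup C'\cup\neg D'$ of $\Delta$ is the here-clause of a nested rule $A\leftarrow B,{\sim}C,{\sim}{\sim}D$. The there-clauses of these rules follow from $\Delta$, since its models are closed under $(X,Y)\mapsto(Y,Y)$. These rules thus express forgetting in the sense of (Wang et al. 2014), with only polynomial growth in resolution proofs.

### 3.3 Programs with Short Proofs

Fix a monotone clause set $\varphi$ and integers $n,m\ge1$. For $1\le i\le m$, let $\varphi_i$ be a copy of $\varphi$ on its own set of atoms $W_i$. The alphabet $\mathcal A$ consists of $W=\bigcup_iW_i$ and the atoms
$$h_i,\qquad z_{i,0},\dots,z_{i,n},\qquad p_{i,t}^0,\ p_{i,t}^1\quad(1\le t\le n).$$
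We abbreviate $z_{i,n}$ by $u_i$. The program $K=K(\varphi,n,m)$ has the following rules for each $i$:
$$
\begin{aligned}
h_i&\leftarrow{\sim}D &&\text{for each }D\in\varphi_i^+, &&(1)\\
&\leftarrow u_i,D &&\text{for each }\neg D\in\varphi_i^-, &&(2)\\
&\leftarrow{\sim}z_{i,0}, && &&(3)\\
&\leftarrow z_{i,t-1},{\sim}p_{i,t}^b,{\sim}z_{i,t} &&\text{for }1\le t\le n,\ b\in\{0,1\}. &&(4)
\end{aligned}
$$

If $\varphi$ is unsatisfiable, every SE model $(X,Y)$ of $K$ satisfies
$$u_i\in Y\ \Longrightarrow\ h_i\in X. \tag{$*$}$$
Indeed, if $u_i\in Y$ then $Y\models\varphi_i^-$ by (2). So $Y$ falsifies a clause of $\varphi_i^+$, and (1) applies.

For $\sigma\in\{0,1\}^n$ define the *query*
$$q_{i,\sigma}\ =\ h_i\leftarrow{\sim}p_{i,1}^{\sigma_1},\dots,{\sim}p_{i,n}^{\sigma_n}.$$
If $Y$ avoids its negative body, then (3) and (4) force $u_i\in Y$. So for unsatisfiable $\varphi$, every query is an SE consequence of $K$.

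Property $(*)$ is the lemma that makes the queries easy. It corresponds to $h_i\leftarrow{\sim}{\sim}u_i$, which is not a disjunctive rule. We express it for all $i$ at once using $k=\lceil\log_2(m+1)\rceil$ further atoms $V=\{a_0,\dots,a_{k-1}\}$, which count the false $u_j$ in binary. The idea of such counting comes from circuits with few negations (Markov 1958; Fischer 1975).

For $H\subseteq V$ let $\mathit{val}(H)=\sum_{a_j\in H}2^j$, and for $J\subseteq\{1,\dots,m\}$ let $u_J=\{u_j\mid j\in J\}$. The program $P=P(\varphi,n,m)$ consists of $K$ and the rules
$$
\begin{aligned}
&\leftarrow u_J,H &&\text{whenever }|J|+\mathit{val}(H)>m, &&(5)\\
h_i&\leftarrow{\sim}u_J,{\sim}(V\setminus H) &&\text{whenever }i\notin J\text{ and }\mathit{val}(H)\le|J|. &&(6)
\end{aligned}
$$
It is normal and has size $O(N)$, where $N$ is $n$ plus the size of $\varphi$.

**Proposition 4.**

1. *If $\varphi$ is unsatisfiable, then $\mathit{Forget}(P,V)\equiv_sK$.*
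2. *Every SE consequence of $P$ has a derivation and a resolution proof from $P$ of length $O(N)$.*

**Proof.** 1. Since $K\subseteq P$, it suffices to expand each SE model $(X,Y)$ of $K$ to one of $P$. Let $J_0=\{j\mid u_j\notin Y\}$, choose $H_0$ with $\mathit{val}(H_0)=|J_0|$, and consider $(X\cup H_0,Y\cup H_0)$.

If $u_J\cup H\subseteq Y\cup H_0$, then $|J|+\mathit{val}(H)\le m$. So the rules (5) hold. Suppose that the negative body of a rule (6) avoids $Y\cup H_0$. Then $J\subseteq J_0$ and $H_0\subseteq H$, so $|J_0|\le\mathit{val}(H)\le|J|$. Thus $J=J_0$, whence $u_i\in Y$. By $(*)$, $h_i\in X$.

2. First we show that (5) and (6) by themselves imply $(*)$. Given an SE model $(X,Y)$ of these rules, let $H=Y\cap V$ and define $J_0$ as above. The rules (5), with $J$ the complement of $J_0$, force $\mathit{val}(H)\le|J_0|$. If $u_i\in Y$, then rule (6) for $i$, $J_0$ and $H$ gives $h_i\in X$.

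Now let $P\models_s r$. If $\mathit{here}(r)$ is a tautology, it is a one-line resolution proof, and $r$ follows by Taut and Nonmin. Otherwise we build a search tree. Begin by branching on all unassigned variables of the atoms $h_i$, $u_i$ and $a_j$. This gives a constant number of nodes.

Consider such a node that falsifies no clause of $cl(P)$. By $(*)$, for each $i$ it has $h_i=h_i'=1$ or $u_i=u_i'=0$. After simplification by its assignment, the remaining clauses fall into groups with disjoint variables, two for each $i$.

- The group for the atoms $z_{i,t}$ and $p_{i,t}^b$ is dual Horn; that is, each clause has at most one negative literal.
- The group for $W_i$ is Horn if $h_i=h_i'=1$, since the clauses of (1) have disappeared. It is dual Horn if $u_i=u_i'=0$, since the clauses of (2) have disappeared.

As $P\models_s r$, some group is unsatisfiable. Unit propagation refutes any unsatisfiable Horn or dual Horn set. Each of its $O(N)$ steps is a branching in which one child is a leaf. The whole tree thus has $O(N)$ nodes, and Proposition 1 applies. □

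**Example 1.** Let $m=1$, and omit the index $i$. Then (5) and (6) are the two rules $\leftarrow u,a$ and $h\leftarrow{\sim}a$. Starting from (3), $n$ applications of S-HYP with (4) give
$$\leftarrow{\sim}u,{\sim}p_1^{\sigma_1},\dots,{\sim}p_n^{\sigma_n}.$$
One more application, using the two rules for $a$, gives $q_\sigma$. The finite characterisation of Delgrande and Wang replaces those two rules by $h\leftarrow z_{n-1},{\sim}p_n^b$ for $b=0,1$. For unsatisfiable $\varphi$, its output is therefore correct and has no more rules than $P$.

### 3.4 Forgetting a Single Atom

The plan is to turn proofs of the queries into a refutation of $\varphi$. We set up the tools for general $m$, and then apply them to $m=1$.

Let $Q$ be any program over $\mathcal A\cup U$. A *frame* is an SE interpretation over $(\mathcal A\cup U)\setminus W$. For a rule $r$, let $[r]$ be obtained from $\mathit{here}(r)$ by keeping only the literals for atoms of $W$ and erasing primes. Starting from $\mathit{there}(r)$ gives the same clause.

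A clause of $r$ *survives* a frame $(X,Y)$ if all its literals for atoms outside $W$ are false in the frame. In that case, for each $\alpha\subseteq W$, the clause holds in $(X\cup\alpha,Y\cup\alpha)$ iff $\alpha\models[r]$. Put
$$\Gamma(X,Y)=\{[r]\mid r\in Q\text{ and a clause of }r\text{ survives }(X,Y)\}.$$

**Proposition 5.** *Suppose that a frame $(X,Y)$ falsifies $\mathit{here}(q)$ for a query $q$. If $Q\models_s q$, then $\Gamma(X,Y)$ is unsatisfiable. If $q$ has a resolution proof from $Q$ of length $L$, then $R(\Gamma(X,Y))\le L$.*

**Proof.** If $\alpha\models\Gamma(X,Y)$, then $(X\cup\alpha,Y\cup\alpha)$ is an SE model of $Q$ that falsifies $q$. For the second claim, substitute the values given by the frame, replace $w'$ by $w$ for $w\in W$, and use (R1). Each clause $\{\neg x,x'\}$ is satisfied or becomes a tautology. □

Fix $\sigma\in\{0,1\}^n$, and let $S$ be the set of all atoms $p_{i,t}^{1-\sigma_t}$. For $0\le\ell\le m$ and $1\le t\le n$ define
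$$
\begin{aligned}
X_\ell&=S\cup\bigcup_{i>\ell}\{h_i,z_{i,0},\dots,z_{i,n}\},\\
Y_{\ell,t}&=X_\ell\cup\bigcup_{i\le\ell}\{z_{i,0},\dots,z_{i,t-1},\,p_{i,t}^{\sigma_t}\},\\
\psi_\ell&=\bigcup_{i\le\ell}\varphi_i^+\ \cup\ \bigcup_{i>\ell}\varphi_i^-.
\end{aligned}
$$
Informally, the chain of $z$ atoms is broken at position $t$ in the first $\ell$ copies, and is intact in the others. Each copy then needs only one half of $\varphi$.

**Proposition 6.** *Let $Q$ represent $K$ with auxiliary atoms $U$, and fix $\ell$ and $t$. Suppose that for every pair $G\subseteq H\subseteq U$ we are given a rule $r_{G,H}\in Q$ with a clause that survives $(X_\ell\cup G,\,Y_{\ell,t}\cup H)$. Then $D=\bigcup_{G,H}[r_{G,H}]$ is a tautology or includes a clause of $\psi_\ell$.*

**Proof.** Let $\alpha\models\psi_\ell$, and put $X=X_\ell\cup\alpha$ and $Y=Y_{\ell,t}\cup\alpha$. We check that $(X,Y)$ is an SE model of $K$.

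- For $i>\ell$, the rules (1) hold because $h_i\in X$, and (2) because $\alpha\models\varphi_i^-$. The rules (3) and (4) hold because every $z_{i,s}$ is in $Y$.
- For $i\le\ell$, the rules (1) hold because $\alpha\models\varphi_i^+$, (2) because $u_i\notin Y$, and (3) because $z_{i,0}\in Y$. The rules (4) at position $s$ hold because $z_{i,s}\in Y$ if $s<t$, because both atoms $p_{i,t}^b$ are in $Y$ if $s=t$, and because $z_{i,s-1}\notin Y$ if $s>t$.

Next, let $(X,Z)$ be an SE model of $K$ with $Z\subseteq Y$, and let $i\le\ell$. Since $p_{i,s}^{\sigma_s}\notin Z$ for $s<t$, (3) and (4) force $z_{i,0},\dots,z_{i,t-1}\in Z$. Since $z_{i,t}\notin Z$, (4) also forces $p_{i,t}^{\sigma_t}\in Z$. Thus $Z=Y$.

By Proposition 2, some $(X\cup G,Y\cup H)$ is an SE model of $Q$. Hence $\alpha\models[r_{G,H}]$. This shows that $\psi_\ell\models D$.

Finally, every variable occurs in $\psi_\ell$ with at most one sign. If $D$ is not a tautology, assign its variables so as to falsify it, and give every other variable a value that satisfies its occurrences in $\psi_\ell$. Some clause of $\psi_\ell$ must be false under this assignment, and that clause is included in $D$. □

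**Theorem 4.** *Let $\varphi$ be unsatisfiable and monotone, let $m=1$, and let $Q$ be any disjunctive program over $\mathcal A$ with $Q\equiv_s\mathit{Forget}(P,\{a\})$. For all but at most $|Q|$ of the $2^n$ vectors $\sigma$, every resolution proof of $q_\sigma$ from $Q$ has length at least $R(\varphi)$.*

**Proof.** By Proposition 4, $Q$ represents $K$ with $U=\emptyset$. Say that a rule *covers* $\sigma$ if the $p$ atoms in its negative body are exactly $p_1^{\sigma_1},\dots,p_n^{\sigma_n}$. A rule covers at most one vector. Let $\sigma$ be covered by no rule of $Q$. The frame $(X_1,X_0)$ falsifies $\mathit{here}(q_\sigma)$. Consider a rule $r\in Q$ with a clause that survives this frame.

If $\mathit{there}(r)$ survives, it also survives $(X_0,Y_{0,1})$, since $Y_{0,1}=X_0$.

If $\mathit{here}(r)$ survives, the negative body of $r$ avoids $X_0$, which includes $S$. As $r$ does not cover $\sigma$, its negative body also omits some $p_t^{\sigma_t}$. Since $Y_{1,t}\subseteq X_0\cup\{p_t^{\sigma_t}\}$, the clause $\mathit{here}(r)$ survives $(X_1,Y_{1,t})$.

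In both cases, Proposition 6 shows that $[r]$ is a tautology or includes a clause of $\varphi$. So any refutation of $\Gamma(X_1,X_0)$ is a refutation of $\varphi$. Now apply Proposition 5. □

Thus a representation makes at most one query easier than $\varphi$ for each rule that it contains. This is nearly attained by adding queries to $K$ one at a time.

### 3.5 Forgetting with Auxiliary Atoms

The last proof combined the first component of one frame with the second component of another. That such combinations preserve SE models is a known property of disjunctive programs (Eiter et al. 2013).

With auxiliary atoms, the two frames must also be compatible on $U$. We find such a pair by a pigeonhole argument along the levels $\ell=0,\dots,m$, in the spirit of Markov's lower bound. The difficulty is that the values of the auxiliary atoms may depend on both $\alpha$ and $t$. The refutation will therefore search for these values, remembering only a bounded number of rules at any time.

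**Theorem 5.** *Let $\varphi$ be unsatisfiable and monotone, and let $Q$ represent $K(\varphi,n,m)$ with auxiliary atoms $U$, where $2^{|U|}\le m$. Put*
$$c=3^{|U|},\qquad M=c(m+1),\qquad d=\lfloor n/M\rfloor .$$
*If $|Q|<2^d$ and every query has a resolution proof from $Q$ of length at most $L$, then*
$$R(\varphi)\le(2|Q|+1)^M\,L .$$

**Proof.** Since $Q$ is nonempty, $d\ge1$.

*Step 1: Choosing $\sigma$.* A rule *touches* position $t$ if its negative body contains some $p_{i,t}^b$. Call $\sigma$ *good* if every rule of $Q$ whose negative body avoids $S$ touches fewer than $d$ positions. If a rule touches at least $d$ positions, its negative body avoids $S$ for at most a fraction $2^{-d}$ of all $\sigma$. Since $|Q|<2^d$, a good $\sigma$ exists. Fix one.

Also fix disjoint intervals $I_0,\dots,I_m\subseteq\{1,\dots,n\}$ of $cd$ positions each, in decreasing order. That is, if $j<\ell$, then every element of $I_\ell$ is smaller than every element of $I_j$.

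*Step 2: Tables.* A *table* has rows $\ell=0,\dots,m$, and $c$ columns indexed by the pairs $G\subseteq H\subseteq U$. Each cell is blank or holds a rule of $Q$ tagged "here" or "there". The entries must satisfy two conditions.

**(T1)** If cell $(\ell,G,H)$ holds $r$ tagged "here", then $r$ touches fewer than $d$ positions, and $\mathit{here}(r)$ survives $(X_\ell\cup G,\,Y_{\ell,t}\cup H)$ for every $t\in I_\ell$ that $r$ does not touch.

The here-entries of row $\ell$ together touch fewer than $cd$ positions. So we may let $t_\ell$ be the least position of $I_\ell$ that none of them touches.

**(T2)** If cell $(\ell,G,H)$ holds $r$ tagged "there", then $\mathit{there}(r)$ survives $(X_\ell\cup G,\,Y_{\ell,t_\ell}\cup H)$.

There are at most $(2|Q|+1)^M$ tables. For a table $\tau$, let $D(\tau)$ be the union of the clauses $[r]$ over all its entries. The *rank* of $\tau$ is the pair consisting of its number of here-entries and its number of there-entries. Ranks are ordered lexicographically.

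*Step 3: Tables with a full row.* Suppose that row $\ell$ of $\tau$ has no blank cell. By (T1), (T2) and Proposition 6 with $t=t_\ell$, the clause $D(\tau)$ is a tautology or includes a clause of some $\varphi_i$.

*Step 4: Tables with no full row.* For such a table $\tau$, we find a frame $F$ with two properties:

- $F$ falsifies $\mathit{here}(q_{\ell,\sigma})$ for some $\ell$;
- for each $E\in\Gamma(F)$ there is a table $\tau^*$ of higher rank with $D(\tau^*)\subseteq D(\tau)\cup E$.

Choose a blank cell $(\ell,G_\ell,H_\ell)$ in every row. There are $m+1>2^{|U|}$ rows, so there are $j<\ell$ with $H_j=H_\ell$. Call this common set $H$, and put
$$F=(X_\ell\cup G_\ell,\ Y_{j,t_j}\cup H).$$
This is a frame, since $X_\ell\subseteq X_j\subseteq Y_{j,t_j}$ and $G_\ell\subseteq H$. We have $h_\ell\notin X_\ell$, and since $\ell>j$, no $p_{\ell,s}^{\sigma_s}$ is in $Y_{j,t_j}$. So $F$ falsifies $\mathit{here}(q_{\ell,\sigma})$.

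Let $E=[r]$, where a clause of $r\in Q$ survives $F$.

Suppose that $\mathit{there}(r)$ survives. Form $\tau^*$ by entering $r$, tagged "there", in cell $(j,G_j,H)$. This leaves $t_j$ unchanged. Condition (T2) holds because survival of a there-clause depends only on the second component of the frame. The rank increases.

Otherwise $\mathit{here}(r)$ survives. Form $\tau^*$ by entering $r$, tagged "here", in cell $(\ell,G_\ell,H)$, and erasing all there-entries of row $\ell$. The rank increases, and (T2) continues to hold. It remains to check (T1) for the new entry.

The negative body of $r$ avoids $Y_{j,t_j}\cup H$, and hence avoids $S$. As $\sigma$ is good, $r$ touches fewer than $d$ positions. Let $t\in I_\ell$ be a position that $r$ does not touch. By the order of the intervals $t<t_j$, and so
$$Y_{\ell,t}\ \subseteq\ Y_{j,t_j}\cup\{p_{i,t}^{\sigma_t}\mid1\le i\le m\}.$$
Thus the negative body of $r$ also avoids $Y_{\ell,t}\cup H$. The frame $(X_\ell\cup G_\ell,\,Y_{\ell,t}\cup H)$ has the same first component as $F$, so $\mathit{here}(r)$ survives it.

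In both cases $D(\tau^*)\subseteq D(\tau)\cup E$.

*Step 5: The refutation.* We prove $D(\tau)$ from $\bigcup_i\varphi_i$ for all tables $\tau$, in decreasing order of rank. A table with a full row takes one line, by Step 3.

For any other table, take $F$ from Step 4. By Proposition 5, $\Gamma(F)$ has a refutation of length at most $L$. Add $D(\tau)$ to each of its lines. A line that included some $E\in\Gamma(F)$ now includes the corresponding $D(\tau^*)$, which has already been proved. So by (R2) we obtain $D(\tau)$ in at most $L$ further lines.

The blank table gives the empty clause. Identifying the $m$ copies of $\varphi$ and using (R1) yields the required refutation of $\varphi$. □

**Proof of Theorem 3.** Take a monotone $\varphi$ from Theorem 2, and let $P=P(\varphi,n,m)$. Parts 1 and 2 follow from the construction and Proposition 4.

For Part 3, let $M_0=3^{k-1}(m+1)$, and choose $\varepsilon>0$ with $\varepsilon(M_0+2)<\min(\delta,1)$. If $|U|<k$, then $2^{|U|}\le m$ and $M\le M_0$. For large $n$ we have $|Q|\le2^{\varepsilon n}<2^d$. By Theorem 5, some query needs resolution proofs of length at least
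$$2^{\delta n}\big/(3\cdot2^{\varepsilon n})^{M_0},$$
which exceeds $2^{2\varepsilon n}$ for large $n$. The alphabet of $Q$ has $O(n)$ atoms. So by Proposition 1, derivations of this query have length greater than $2^{\varepsilon n}$ for large $n$. □

Forgetting any one atom $a\in V$ already causes this loss. Any program over the remaining atoms that is strongly equivalent to $\mathit{Forget}(P,\{a\})$ represents $K$ with $k-1$ auxiliary atoms.

### 3.6 Query Answering: Revisited

One might hope to avoid the lower bound by using stronger inference. In the spirit of (Cook and Reckhow 1979), call a polynomial-time predicate $\Pi(Q,r,\pi)$ a *sound proof system* if it holds only when $Q\models_s r$. The string $\pi$ is then a proof of $r$ from $Q$.

**Theorem 6.** *Fix $m\ge1$ and let $k=\lceil\log_2(m+1)\rceil$. The following are equivalent.*

1. *NP = coNP.*
2. *There are a sound proof system $\Pi$ and a polynomial $f$ with the following property. For every unsatisfiable monotone $\varphi$ of size $n$, the program $K(\varphi,n,m)$ has a representation $Q$ with fewer than $k$ auxiliary atoms and at most $f(n)$ rules, from which each of its SE consequences over $\mathcal A$ has a $\Pi$-proof of size at most $f(n)$.*

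**Proof.** SE consequence is in coNP. So if Part 1 holds, it has certificates of polynomial size, and we may take $Q=K$.

Conversely, assume Part 2. We show that unsatisfiability of monotone clause sets, which is coNP-complete, is in NP. Inputs of bounded size can be decided directly, so assume that $n\ge M_0$ and $f(n)<2^{\lfloor n/M_0\rfloor}$.

A certificate for $\varphi$ consists of a program $Q$ over $\mathcal A\cup U$ with $|U|<k$ and $|Q|\le f(n)$, a vector $\sigma$, and $m$ strings of length at most $f(n)$. With the notation of Theorem 5, the verifier checks the following.

- The strings are $\Pi$-proofs of $q_{1,\sigma},\dots,q_{m,\sigma}$ from $Q$.
- The vector $\sigma$ is good.
- For every table $\tau$ with a full row, $D(\tau)$ is a tautology or includes a clause of some $\varphi_i$.

This takes polynomial time, since $M\le M_0$ is bounded. If $\varphi$ is unsatisfiable, a certificate exists by Part 2 and Steps 1 and 3.

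Now suppose that a certificate is accepted. We do not know that $Q$ represents $K$, but neither Step 4 nor Proposition 5 uses this. We show that $\bigcup_i\varphi_i\models D(\tau)$ by downward induction on rank. For tables with a full row, the verifier has checked it.

For any other table, take $F$ from Step 4. By soundness of $\Pi$ and Proposition 5, $\Gamma(F)$ is unsatisfiable. By induction, $D(\tau)\cup E$ follows from $\bigcup_i\varphi_i$ for every $E\in\Gamma(F)$. Hence so does $D(\tau)$.

The blank table shows that $\bigcup_i\varphi_i$ is unsatisfiable. The copies have disjoint variables, so $\varphi$ is unsatisfiable. □

A sound polynomial-time reasoning procedure is a sound proof system with empty proofs. Before forgetting, one such procedure establishes every SE consequence of every program $P(\varphi,n,m)$: branch on each set of $2m+k$ atoms in turn, and apply unit propagation. After forgetting, unless NP = coNP, no such procedure does so from representations of polynomial size with fewer than $k$ auxiliary atoms. This holds however much time is spent in choosing the representations.

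## 4 Conclusion

We have shown that forgetting under SE models cannot in general yield a small disjunctive program and also preserve short proofs. This is so even for one atom of a normal program, and even when a subset of the original rules expresses the result. The loss is exponential for Wong's calculus and for resolution, and superpolynomial for every sound proof system unless NP = coNP. The cause is that an atom can record a lemma with double negation, which few disjunctive rules over the other atoms cannot replace. For a fixed number $m$ of the lemmas in our construction, $\lceil\log_2(m+1)\rceil$ auxiliary atoms are necessary and sufficient.

When forgetting is used for query answering, there is thus a reason to allow double negation in the result, even where it is not needed to express that result. Our constants depend on $m$, and we leave open the exact tradeoff when the number of auxiliary atoms grows with the program.
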